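# Degree versus degree heterogeneity under interference: Minimax rates for the influencer spillover effect on tree-like graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The influencer spillover effect is the average effect on an untreated unit of having at least one treated neighbor. Karwa, Airoldi and Rubin (2026) give a sparse seeding design whose propensities for this effect stay bounded away from zero on locally tree-like regular graphs. We study the smallest mean squared error attainable by any design and estimator. We assume bounded outcomes, a known undirected graph on $n$ units, and a correctly specified any-treated exposure mapping. On every $d$-regular graph without four-cycles, the minimax risk is of order $1/n$, uniformly in $d$. The Horvitz–Thompson estimator under sparse seeding with a fixed seeding probability has worst-case variance at least of order $d/n$. When degrees lie between $d/\kappa$ and $d$, with $\kappa\le d^{1/3}$, the worst case over graphs of girth at least five is of order $\kappa^2/\{n\log^2(2\kappa)\}$. For larger $\kappa$ and girth at least $300\log(2d)$, it is $\sqrt{\kappa d}/n$ up to logarithmic factors. The lower bounds cover biased and nonlinear estimators and hold on graphs of arbitrarily large girth. Over all graphs with degrees between $1$ and $d$, the worst case is of order $d/n$.

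**Keywords:** interference, spillover effects, network experiments, minimax risk, seeding designs

## 1 Introduction

In a seeding experiment, a few units are treated and the investigator measures the response of their untreated peers (Paluck, Shepherd and Aronow, 2016). A common exposure mapping for such experiments records whether a unit has any treated neighbor (Aronow and Samii, 2017). The resulting contrast needs enough seeds to expose some units, and few enough to leave others unexposed.

Karwa, Airoldi and Rubin (2026, Section 5.3) call this contrast the *influencer spillover effect* and propose two designs for it. On locally tree-like $d$-regular graphs, their distance-two independent-set design has variance $O(d^2/n)$. Their sparse seeding design has propensities of constant order, so the diagonal part of its variance is $O(1/n)$. They leave the covariances to a generic bound, and note that hubs can destroy the guarantee on propensities. This raises two questions. Can the whole variance be made independent of the degree? And is the cost of unequal degrees specific to their design?

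We answer both. The rate $1/n$ is attainable on every regular graph in which pairs of units have a bounded number of common neighbors, although Horvitz–Thompson estimation under sparse seeding misses it by a factor of order at least $d$. Unequal degrees have a cost that no strategy avoids. For graphs of girth at least five with degrees in $[d/\kappa,d]$, we determine the worst-case cost up to constants when $\kappa\le d^{1/3}$. When the girth is at least $300\log(2d)$, we determine it for every $\kappa$ up to one logarithm. Its growth changes from $\kappa^2$ to $\sqrt{\kappa d}$ near $\kappa=d^{1/3}$.

Three other papers are close to this one. Kandiros et al. (2024) bound the variance for contrasts of two fixed neighborhood assignments by the largest eigenvalue of a conflict graph, divided by $n$. Choosing one treated neighbor for each unit places our estimand in their class, but the eigenvalue is then at least $d$ on a $d$-regular graph. Kandiros, Harshaw and Sävje (2026) develop minimax lower bounds for that class. Karwa and Airoldi (2026) extend minimax analysis to general exposure mappings, including thresholds, and show that pairwise conflicts no longer determine the risk. Our lower bounds for cliques and stars use priors on disjoint blocks of outcomes, as theirs do. Our main lower bound uses a Gaussian prior under which the population mean is confounded with the effects of the individual seeds.

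The upper bounds borrow several ideas. Orthogonal expansions of signed weights under Bernoulli designs appear in Cortez-Rodriguez, Eichhorn and Yu (2023) and Loomba and Eckles (2026). Adjusting weights along leading eigenvectors is a form of calibration (Deville and Särndal, 1992), which Li and Wager (2022) use for indirect effects in graphon models. Our matrix completion step is the truncation argument of Haagerup and Musat (2007).

Section 2 defines the risk and states the main theorem. Section 3 constructs designs and estimators, and Section 4 constructs the graphs on which they cannot be improved. Section 5 gives implications and Section 6 lists what remains open. Proofs are collected in the appendices.

## 2 The influencer spillover effect and its minimax risk

### 2.1 Estimand and main result

Let $G$ be a known simple undirected graph on $n$ units. Unit $i$ has neighborhood $N_i$, degree $d_i$, and closed neighborhood $\mathcal C_i=N_i\cup\{i\}$. Throughout, $\delta$ and $d$ are integers with
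$$1\le\delta\le d_i\le d,\qquad \kappa=d/\delta .$$
The graph has *overlap at most $s$*, where $s\ge1$, if any two distinct units have at most $s$ common neighbors. Its *girth* is the length of its shortest cycle. Graphs without four-cycles, and hence graphs of girth at least five, have overlap at most one.

For an assignment $Z\in\{0,1\}^n$, let $U_i=\mathbf 1\{\sum_{j\in N_i}Z_j\ge1\}$.

**Assumption 1 (Any-treated exposure).** The observed outcomes are $Y_i^{\rm obs}=Y_i(Z_i,U_i)$, where the potential outcomes $Y_i(z,u)\in[-1,1]$ are fixed and otherwise unrestricted.

The estimand and its minimax risk are
$$\tau=\frac1n\sum_{i=1}^n\{Y_i(0,1)-Y_i(0,0)\},\qquad R(G)=\inf\ \sup_Y\ \mathbb E(\hat\tau-\tau)^2 .$$
The infimum is over all designs and all estimators. Both may depend on $G$ and may share auxiliary randomization. Let $\mathcal R_g(\delta,d)$ be the supremum of $nR(G)$ over graphs of any size with girth at least $g$ and degrees in $[\delta,d]$. Logarithms are natural, and $c,C$ denote positive universal constants whose values may change.

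**Theorem 1 (Minimax rates on tree-like graphs).**

(i) If $g\ge5$ and $\kappa\le d^{1/3}$, then
$$c\,\frac{\kappa^2}{\log^2(2\kappa)}\le\mathcal R_g(\delta,d)\le C\,\frac{\kappa^2}{\log^2(2\kappa)}.$$

(ii) If $g\ge300\log(2d)$, then for every $\kappa$,
$$c\min\left\{\frac{\kappa^2}{\log^2(2\kappa)},\frac{\sqrt{\kappa d}}{\log(2d)}\right\}\le\mathcal R_g(\delta,d)\le C\min\left\{\frac{\kappa^2}{\log^2(2\kappa)},\sqrt{\kappa d}\right\}.$$

Appendix A.1 assembles the theorem from Sections 3 and 4. As a baseline, every graph satisfies
$$R(G)\ge1/n.\tag{2.1}$$
To see this, take the $2n$ outcomes in $\tau$ to be independent random signs and the others to be zero. Any assignment leaves at least $n$ of the signs unobserved.

### 2.2 Weighted estimators

Call random vectors $w^0,w^1$ *valid weights* if $\mathbb Ew_i^u=1$, and $w_i^u=0$ unless $(Z_i,U_i)=(0,u)$. Write $y^u=(Y_i(0,u))_i$. Valid weights give the design-unbiased estimator
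$$\hat\tau=\frac1n\sum_i(w_i^1-w_i^0)Y_i^{\rm obs},\qquad \operatorname{Var}(\hat\tau)\le\frac2{n^2}\sum_{u=0}^1\operatorname{Var}(y^u\cdot w^u).\tag{2.2}$$
The Horvitz–Thompson estimator is the case in which each weight is an exposure indicator divided by its propensity.

### 2.3 Horvitz–Thompson estimation under sparse seeding

The sparse seeding design gives each unit an independent uniform label. It forms the set $\mathcal I$ of units whose label is smallest in their closed neighborhood, and treats each member of $\mathcal I$ independently with probability $q\in(0,1)$. No other unit is treated.

**Proposition 2 (Variance under sparse seeding).** On every $d$-regular graph, the Horvitz–Thompson estimator under sparse seeding satisfies
$$\sup_Y\operatorname{Var}(\hat\tau)\ge q(1-q)^5\,\frac{d+1}{n}.$$

See Appendix A.2. Each seed changes $d$ exposures at once, and the resulting covariances dominate the diagonal term.

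## 3 Design-based estimation of the influencer spillover effect

### 3.1 Bernoulli seeding on graphs with bounded overlap

Suppose the $Z_j$ are independent Bernoulli($p_j$) variables. Put
$$\theta_j=\frac{p_j}{1-p_j},\qquad x_j=\frac{p_j-Z_j}{\sqrt{p_j(1-p_j)}}.\tag{3.1}$$
A valid weight $w_i^0$ vanishes whenever a unit of $\mathcal C_i$ is treated. This forces $\mathbb E(w_i^0x_j)=\sqrt{\theta_j}$ for $j\in\mathcal C_i$. The coefficients for $j\notin\mathcal C_i$ are free, and the Horvitz–Thompson weights set them to zero. We choose them to make the operator norm $\|\cdot\|$ of the coefficient matrix small.

**Lemma 3 (Completion).** Let $\Omega$ be a set of matrix positions in which any two distinct rows share at most $s$ columns, and any two distinct columns share at most $s$ rows. Let $B$ be supported on $\Omega$, with Euclidean row norms at most $\alpha$ and column norms at most $\gamma$. There is a matrix $M$ that agrees with $B$ on $\Omega$, has row norms at most $2\alpha$, and satisfies
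$$\|M\|\le\sqrt{s+1}\,\max(\alpha,\gamma).$$

Statements of this kind are known in the theory of noncommutative $\Lambda(4)$ sets (Harcharras, 1999); see also Tomon (2025). Appendix B.1 gives a proof, following Haagerup and Musat (2007), because we need the separate bound on rows. The next lemma, proved in Appendix B.2, turns the completed matrix into weights.

**Lemma 4 (Product weights).** Let the $x_j$ be independent with mean zero and variance one, and let $M$ have row norms at most $r>0$. Then $w_i=\prod_j(1+M_{ij}x_j)$ has mean one, and
$$\|\operatorname{Cov}(w)\|\le\|M\|^2\,\frac{e^{r^2}-1}{r^2}.$$

With $x_j$ as in (3.1) and $M_{ij}=\sqrt{\theta_j}$, the $j$th factor is zero when $Z_j=1$. The product is therefore a valid weight for the unexposed arm.

**Design (BS).** Assume $\delta\ge2$.

1. Set $\theta=\log(2\kappa)/\{4(d+1)\}$, and treat units independently with probability $p=\theta/(1+\theta)$.
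2. Apply Lemma 3 to $B_{ij}=\sqrt\theta$ on $\Omega=\{(i,j):j\in\mathcal C_i\}$, and set $w_i^0=\prod_j(1+M_{ij}x_j)$.
3. Set
$$w_i^1=\frac{1-Z_i}{1-p}\,(1-f_i),\qquad f_i=\binom{d_i}{2}^{-1}\sum_{\{j,k\}\subseteq N_i}\Big(1-\frac{Z_j}p\Big)\Big(1-\frac{Z_k}p\Big).$$

The weight $w_i^1$ has no linear term in the neighbors' treatments. Its quadratic terms are indexed by pairs of neighbors, and each pair is shared by at most $s$ units.

**Theorem 5 (Variance under Bernoulli seeding).** If $G$ has overlap at most $s$ and $\delta\ge2$, the estimator (2.2) under BS is unbiased and
$$\operatorname{Var}(\hat\tau)\le\frac{Cs\,\kappa^2}{n\log^2(2\kappa)}.$$
The bound remains true if boundedness of the outcomes is replaced by $\|y^0\|^2,\|y^1\|^2\le n$.

Appendix B.3 contains the proof. With (2.1), the theorem gives $R(G)\asymp1/n$ on every regular graph of degree at least two without four-cycles. Degree one is covered by the next result.

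### 3.2 Protected seeding on arbitrary graphs

When degrees are very unequal, a seeding rate that suits low-degree units exposes almost every high-degree unit. We then let a few units override the seeds around them. Rare requests that take priority are also the basis of the conflict graph design (Kandiros et al., 2024).

**Design (PS).** Fix probabilities $p_j\le1/2$ and $\beta_\ell\le1/\{2(d+1)\}$.

1. Draw proposals $Z_j'\sim{\rm Bernoulli}(p_j)$ and protection indicators $Q_\ell\sim{\rm Bernoulli}(\beta_\ell)$, all independently.
2. Set $Z_j=Z_j'\prod_{\ell\in\mathcal C_j}(1-Q_\ell)$.

If $\beta_i>0$, then $Q_i/\beta_i$ is a valid weight for the unexposed arm. The weights for the exposed arm use
$$V_j=\prod_{\ell\in\mathcal C_j}\frac{1-Q_\ell}{1-\beta_\ell},\qquad \mathbb EV_j=1,\qquad 0\le V_j\le2.$$

**Proposition 6 (Arbitrary graphs).** Every graph with degrees in $[1,d]$ has $R(G)\le400\,d/n$, and an unbiased estimator under PS achieves this bound. Disjoint unions of cliques $K_{d+1}$, and disjoint unions of stars $K_{1,d}$, have $R(G)\ge d/(2n)$.

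See Appendix B.4. Cliques are regular and stars have no cycles, so neither regularity nor large girth alone gives the rate $1/n$.

### 3.3 Protected seeding on graphs of large girth

For large $\kappa$ we combine the two constructions. We raise the seeding probability of units with many low-degree neighbors, and protect only the units that become too likely to be exposed. The resulting local weights have a small covariance on trees. The following lemma transfers that bound to graphs of large girth.

**Lemma 7 (Unbiased calibration).** Let $W$ be a random vector with $\mathbb EW_i=1$, $|W_i-1|\le D$, and covariance matrix $\Gamma$, where $D\ge1$. Suppose "near" is a symmetric, reflexive relation under which each index is near at most $\Delta$ indices. Suppose each $W_i$ is independent of the collection of coordinates not near $i$. If
$$(\Gamma^r)_{ii}\le\Lambda^r\quad\text{for all }i$$
for some $\Lambda\ge1$ and some positive integer $r$ with $2^r\ge\Delta^2D^4$, then there is a function $w$ of $W$ such that $\mathbb Ew_i=1$, $w_i=0$ whenever $W_i=0$, and $\|\operatorname{Cov}(w)\|\le15\Lambda$.

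**Theorem 8 (Variance on graphs of large girth).** If $G$ has girth at least $300\log(2d)$, there is a design of the form PS and an unbiased estimator with
$$\operatorname{Var}(\hat\tau)\le C\sqrt{\kappa d}/n.$$

Appendices B.5 and B.6 prove these statements.

## 4 Lower bounds from degree heterogeneity

### 4.1 Two groups that share a pool of seeds

We attach a group $L$ of low-degree units and a group $H$ of high-degree units to a common pool $\mathcal P$. Define
$$t=\lceil6\log\kappa\rceil,\quad \rho=\frac td,\quad \mu=\rho\delta=\frac t\kappa,\quad \sigma=\max\Big\{\frac1{\sqrt\delta},\frac8\kappa\Big\},\quad \varepsilon=\frac1{\kappa^3}+\frac{4\log(ed)}d .$$
Here $\rho$ is the critical fraction of seeds in the pool, and $\sigma$ is roughly the pool's share of the population. For $S\subseteq\mathcal P$, write $S_i=|N_i\cap S|$.

**Lemma 9 (Two-group graphs).** There is a universal $\kappa_0$ such that the following holds for $\kappa\ge\kappa_0$ and every $g$. For arbitrarily large multiples $m$ of $d$, there is a graph on $\mathcal P\cup L\cup H$ with girth at least $g$, degrees in $[\delta,d]$, and
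$$|\mathcal P|=m,\qquad \frac m{4\sigma}\le|L|\le\frac m\sigma,\qquad \frac m{16}\le|H|\le\frac m8 .$$
Units of $L$ have exactly $\delta$ neighbors and units of $H$ exactly $d$, all in $\mathcal P$. For every $S\subseteq\mathcal P$ of size $\rho m$:

(a) at most $\varepsilon m$ units of $H$ have $S_i=0$;

(b) at least $m/(8\sigma)$ units of $L$ have $S_i=0$;

(c) $\sum_{i\in L}(S_i-1)_+^2\le C(m/\sigma)(\mu^2+\sigma\mu+1/d)$.

**Theorem 10 (Lower bound for all designs and estimators).** For all $1\le\delta\le d$ and every $g$, there are arbitrarily large graphs of girth at least $g$, with degrees in $[\delta,d]$, such that
$$R(G)\ge\frac cn\min\left\{\frac{\kappa^2}{\log^2(2\kappa)},\frac{\sqrt{\kappa d}}{\log(2d)}\right\}.$$

The proofs are in Appendices C.1 and C.2. The idea is that a design seeding more than a fraction $\rho$ of the pool sees too few unexposed units of $H$. A design seeding less exposes a fraction of $L$ of order at most $\mu$, and counting these observations suggests a risk of $1/(n\mu)$.

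The actual risk can be much larger. The outcome of a unit with one treated neighbor cannot separate the population mean from an effect specific to that neighbor. Units with two or more treated neighbors can separate them, but they make up a fraction of only about $\mu^2$. This is the source of the square in $\kappa^2/\log^2(2\kappa)$.

### 4.2 The role of girth

Theorem 5 needs only the absence of four-cycles. The next example, verified in Appendix C.3, shows that Theorem 8 needs more.

**Proposition 11 (Girth six is not enough).** For every sufficiently large $d$ there is a $\delta$, with $\kappa\asymp\sqrt{d\log d}$, such that
$$\mathcal R_6(\delta,d)\asymp\frac{\kappa^2}{\log^2(2\kappa)}\asymp\frac d{\log d}.$$

For these parameters $\sqrt{\kappa d}$ is only of order $d^{3/4}\log^{1/4}d$.

## 5 Implications for designs and estimators

**Propensities do not determine the risk.** Under a Bernoulli design with a common treatment probability, all $d$-regular graphs have the same propensities. Yet the minimax risk is of order $d/n$ on disjoint cliques and $1/n$ on graphs without four-cycles.

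**An average causal effect need not require a graph-aware design.** The assignment in BS uses only $\delta$ and $d$. For $d\ge2$, it attains the worst-case rate throughout the range of Theorem 1(i). The edges of the graph are needed only to compute the weights.

**A spillover effect can be easier to estimate than the direct effect.** For outcomes with bounded second moments under arbitrary neighborhood interference, the direct treatment effect has minimax risk at least of order $\sqrt d/n$ on every $d$-regular graph (Kandiros, Harshaw and Sävje, 2026, Corollary 1.1). Under the same moment condition and the any-treated mapping, Theorem 5 gives $O(1/n)$ for $\tau$ when $d\ge2$ and the overlap is bounded.

## 6 Discussion

On the tree-like graphs covered by Theorem 1, a large degree alone does not make the influencer spillover effect hard to estimate. The difficulty comes from units of different degrees that depend on the same seeds.

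Two gaps remain, both for $\kappa>d^{1/3}$. The bounds of Theorem 1(ii) can differ by a factor of order $\log d$. For girth below $300\log(2d)$, Proposition 11 shows that the rate can be polynomially larger, and we have not determined it in general.

The lower bounds are worst-case statements, so a particular irregular graph may be much easier. The upper bounds use signed weights and rely on a correct graph and exposure mapping. We have not optimized their constants or studied variance estimation.

## Appendix A. Proofs for Section 2

### A.1 Proof of Theorem 1

For $g\ge5$, the upper bound $C\kappa^2/\log^2(2\kappa)$ follows from Theorem 5 if $\delta\ge2$. If $\delta=1$, then $\kappa=d$ and it follows from Proposition 6. Theorems 8 and 10 complete part (ii).

For the lower bound in (i), write $d=\kappa^3u$ with $u\ge1$. Then $\sqrt{\kappa d}=\kappa^2\sqrt u$ and $\log(2d)\le C\sqrt u\,\log(2\kappa)$. The minimum in Theorem 10 is therefore at least $c\kappa^2/\log^2(2\kappa)$. ∎

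### A.2 Proof of Proposition 2

Take $Y_i(0,0)=-1$ and all other outcomes zero. Let $\pi_i\le1$ be the propensity of $(0,0)$, and let $K_i=|\mathcal I\cap\mathcal C_i|$. Then
$$n\hat\tau=\sum_i\pi_i^{-1}\prod_{j\in\mathcal I\cap\mathcal C_i}(1-Z_j).$$
Given $\mathcal I$, the variables $(q-Z_j)/\sqrt{q(1-q)}$, $j\in\mathcal I$, are orthonormal with mean zero. Bessel's inequality and Cauchy–Schwarz give
$$\operatorname{Var}(n\hat\tau\mid\mathcal I)\ge q(1-q)\sum_{j\in\mathcal I}\Big\{\sum_{i\in\mathcal C_j}(1-q)^{K_i-1}\Big\}^2\ge q(1-q)\frac{A^2}{|\mathcal I|},$$
where $A=\sum_iK_i(1-q)^{K_i-1}$.

Each unit lies in $\mathcal I$ with probability $1/(d+1)$, so $\mathbb EK_i=1$. Adjacent units never both lie in $\mathcal I$. For distinct nonadjacent units, Karwa, Airoldi and Rubin (2026, Section 5.1) show that
$$\Pr(j,k\in\mathcal I)=\frac1{(d+1)^2}\cdot\frac{2d+2}{2d+2-|N_j\cap N_k|}\le\frac2{(d+1)^2}.$$
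Hence $\mathbb EK_i(K_i-1)\le2$. Jensen's inequality under the size-biased law of $K_i$ gives $\mathbb EK_i(1-q)^{K_i-1}\ge(1-q)^2$. Finally,
$$\mathbb E\frac{A^2}{|\mathcal I|}\ge\frac{(\mathbb EA)^2}{\mathbb E|\mathcal I|}\ge n(d+1)(1-q)^4.\qquad∎$$

## Appendix B. Proofs for Section 3

### B.1 Proof of Lemma 3

Let $K=\max(\alpha,\gamma)$, which we may take positive, and let $\eta=K\sqrt{s+1}/2$. Obtain $B'$ from $B$ by replacing each singular value $v$ with $\min(v,\eta)$, and put $E=B-B'$. Then $\|B'\|\le\eta$. Since $B'B'^\top\preceq BB^\top$, the rows of $B'$ have norm at most $\alpha$.

The inequality $(v-\eta)_+\le v^2/(4\eta)$ gives $EE^\top\preceq(BB^\top)^2/(16\eta^2)$. Two distinct rows share at most $s$ positions, so
$$\{(BB^\top)^2\}_{ii}\le\alpha^4+s\sum_jB_{ij}^2\sum_{k\ne i}B_{kj}^2\le(s+1)\alpha^2K^2.$$
Thus the rows of $E$ have norm at most $\alpha/2$. By symmetry, its columns have norm at most $\gamma/2$.

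Repeat the construction on the restriction of $E$ to $\Omega$, with bounds $\alpha/2$ and $\gamma/2$, and continue. Let $M$ be the sum of the successive truncated matrices. On $\Omega$ the sum telescopes to $B$. Summing geometric series gives $\|M\|\le2\eta$ and row norms at most $2\alpha$. ∎

### B.2 Proof of Lemma 4

The products $\prod_{j\in J}x_j$ are orthonormal. Hence $\mathbb Ew_i=1$, and for any $y$,
$$\operatorname{Var}(y\cdot w)=\sum_{J\ne\emptyset}\Big(\sum_iy_i\prod_{j\in J}M_{ij}\Big)^2\le\sum_{k\ge1}\frac1{k!}\sum_{j_1,\dots,j_k}\Big(\sum_iy_iM_{ij_1}\cdots M_{ij_k}\Big)^2.$$
The sum over $j_1$ is at most $\|M\|^2\sum_iy_i^2M_{ij_2}^2\cdots M_{ij_k}^2$. Summing over the other indices gives at most $\|M\|^2r^{2k-2}\|y\|^2$. Now sum over $k$. ∎

### B.3 Proof of Theorem 5

**Unexposed arm.** The weights $w^0$ are valid, as noted after Lemma 4. Put $b=(d+1)\theta=\log(2\kappa)/4$. Distinct closed neighborhoods share at most $s+2$ units. Lemma 3 therefore gives $\|M\|^2\le(s+3)b$, with squared row norms at most $4b$. By Lemma 4,
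$$\|\operatorname{Cov}(w^0)\|\le(s+3)(e^{4b}-1)/4\le(s+3)\kappa/2 .$$

**Exposed arm.** Let $a_j=1-Z_j/p$, which has mean zero and variance $1/\theta$. We have $\mathbb Ef_i=0$, and $f_i=1$ when $U_i=0$. As $f_i$ is independent of $Z_i$, the weights $w^1$ are valid. Since $(1-Z_i)/(1-p)=1+\theta a_i$,
$$w_i^1-1=\theta a_i-f_i-\theta a_if_i .$$
The three terms are multilinear in the $a_j$, of degrees one, two and three. Their contributions to $y\cdot w^1$ are therefore uncorrelated. Each monomial of degree two arises from at most $s$ units, and each monomial of degree three from at most three. Applying Cauchy–Schwarz to each coefficient gives
$$\operatorname{Var}(y\cdot w^1)\le\theta\|y\|^2+\Big(\frac s{\theta^2}+\frac3\theta\Big)\sum_i\binom{d_i}2^{-1}y_i^2 .$$
Using $\theta\le1$, $\binom{d_i}2\ge\delta^2/4$ and $d+1\le3d/2$, we obtain
$$\|\operatorname{Cov}(w^1)\|\le1+\frac{144(s+3)\kappa^2}{\log^2(2\kappa)}.$$
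Substitute both operator norm bounds into (2.2), and use $\log^2(2\kappa)\le C\kappa$. ∎

### B.4 Proof of Proposition 6

**Upper bound.** Choose a neighbor $\phi(i)$ of each unit. Put $k_j=|\phi^{-1}(j)|\le d$ and $D_\ell=\sum_{j\in\mathcal C_\ell}k_j$. Then $\sum_jk_j=n$ and $\sum_\ell D_\ell\le(d+1)n$. Run PS with $p_j=1/2$ and $\beta_\ell=1/\{2(d+1)+D_\ell\}$. The weights
$$w_i^0=Q_i/\beta_i,\qquad w_i^1=4(1-Z_i')Z'_{\phi(i)}V_{\phi(i)}\in[0,8]$$
are valid. For $y\in[-1,1]^n$, independence gives $\operatorname{Var}(y\cdot w^0)\le\sum_i1/\beta_i\le3(d+1)n$.

Flipping $Q_\ell$ changes $y\cdot w^1$ by at most $8D_\ell$. Flipping $Z_j'$ changes it by at most $8(k_j+1)$. For independent Bernoulli inputs, the Efron–Stein (1981) inequality bounds the variance by the sum of these squared changes, each multiplied by the variance of its input. Thus
$$\operatorname{Var}(y\cdot w^1)\le64\sum_\ell\beta_\ell D_\ell^2+16\sum_j(k_j+1)^2\le96(d+1)n .$$
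By (2.2), the variance is at most $198(d+1)/n\le400d/n$.

**Lower bound.** Draw two independent signs for each component. Use one as $Y_i(0,0)$ and the other as $Y_i(0,1)$, for all units of a clique or all leaves of a star. Set the remaining outcomes to zero. No assignment reveals both signs of a component. Each of the $n/(d+1)$ components therefore contributes at least $d^2/n^2$ to the posterior variance of $\tau$. ∎

### B.5 Proof of Lemma 7

Let $X=W-\mathbf 1$ and $\epsilon=2^{-r}$. Let $P$ be the spectral projection of $\Gamma$ onto its eigenvalues above $2\Lambda$. Then $P\preceq\Gamma^r/(2\Lambda)^r$, so $P_{ii}\le\epsilon$ and $|P_{ij}|\le\epsilon$. Obtain $P'$ from $P$ by setting the entries at near pairs to zero, and define
$$w_i=W_i\{1-(P'X)_i\}.$$
This vanishes when $W_i$ does. It has mean one because $W_i$ is independent of $(P'X)_i$. With $b_{ij}=y_iP'_{ij}$,
$$y\cdot(w-\mathbf 1)=y^\top(I-P)X+y^\top(P-P')X-\sum_{i,j}b_{ij}X_iX_j .$$

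The first term has second moment at most $2\Lambda\|y\|^2$. Bounding row sums gives $\|P-P'\|\le\Delta\epsilon$ and $\|\Gamma\|\le\Delta D^2$. The second term therefore has second moment at most $\Delta^3D^2\epsilon^2\|y\|^2\le\|y\|^2$.

For the third term, suppose $b_{ij}b_{kl}\,\mathbb E(X_iX_jX_kX_l)\ne0$. Each of the four indices must be near one of the other three. Also, $i$ is not near $j$, and $k$ is not near $l$. Hence either $i$ is near $k$ and $j$ is near $l$, or $i$ is near $l$ and $j$ is near $k$. Each pair $(i,j)$ thus has at most $2\Delta^2$ partners $(k,l)$. Using $2|b_{ij}b_{kl}|\le b_{ij}^2+b_{kl}^2$ and $\sum_jP_{ij}^2=P_{ii}$, the second moment is at most
$$2\Delta^2D^4\sum_{i,j}b_{ij}^2\le2\Delta^2D^4\epsilon\|y\|^2\le2\|y\|^2.$$
Altogether $\operatorname{Var}(y\cdot w)\le3(2\Lambda+3)\|y\|^2\le15\Lambda\|y\|^2$. ∎

### B.6 Proof of Theorem 8

We first record a fact about forests. *If a matrix is supported on the ordered edges of a forest and has row and column norms at most $K$, then its operator norm is at most $2K$.* Root each tree, and split the matrix according to whether the column index is the parent or a child of the row index. The first part has columns with disjoint supports, and the second has rows with disjoint supports. Each has norm at most $K$.

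**The design.** Let $\lambda=\sqrt{\kappa d}\ge\kappa$, and define
$$h_j=\sum_{i\in N_j}d_i^{-2},\qquad p_j=\frac14\Big(\frac1d+\frac{h_j}\lambda\Big),\qquad O=\Big\{i:\sum_{j\in\mathcal C_i}p_j>1\Big\}.$$
Since $h_j\le d/\delta^2\le\lambda$, we have $1/(4d)\le p_j\le1/2$. Every $i\in O$ has $\sum_{j\in\mathcal C_i}h_j>2\lambda$, whereas
$$\sum_i\sum_{j\in\mathcal C_i}h_j\le(d+1)\sum_id_i^{-1}\le2\kappa n .$$
Hence $|O|\le\kappa n/\lambda$. Run PS with these $p_j$, with $\beta_\ell=1/\{2(d+1)\}$ on $O$, and with $\beta_\ell=0$ elsewhere.

**Unexposed arm.** For $i\in O$, use $w_i^0=Q_i/\beta_i$. These units contribute at most $2(d+1)|O|\le4\lambda n$ to $\operatorname{Var}(y^0\cdot w^0)$.

For $i\notin O$, complete the matrix with entries $\sqrt{\theta_j}$, $j\in\mathcal C_i$, and form product weights in the proposals $Z'$. These are valid because $Z\le Z'$. Before completion, the squared row norms are at most $2$, and the squared column norms are at most
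$$2(d+1)p_j\le1+dh_j/\lambda\le1+\kappa^2/\lambda\le2\lambda .$$
Distinct closed neighborhoods share at most three units, so Lemmas 3 and 4 bound the covariance norm by $e^8\lambda$. The two groups of weights are independent, and $\operatorname{Var}(y^0\cdot w^0)\le C\lambda n$.

**Local weights for the exposed arm.** Define
$$W_i=T_iF_i,\qquad T_i=\frac{1-Z_i'}{1-p_i},\qquad F_i=\frac1{d_i}\sum_{j\in N_i}\frac{Z_j'V_j}{p_j}.$$
These weights are valid and lie in $[0,16d]$. Each depends only on variables within distance two of $i$. Call two units near if their distance is at most four. In Lemma 7 we may then take
$$D=16d,\qquad \Delta=16d^4,\qquad r=24+\lceil12\log_2d\rceil .$$
Since $8r+6\le300\log(2d)$, every ball of radius $4r+2$ induces a tree.

**Variance on a ball.** Let $y$ be supported on a ball $A$ of radius $4r$. Put $v_j=\sum_{i\in N_j}y_i/d_i$, so that $y\cdot F=\sum_jv_jZ_j'V_j/p_j$. Conditioning on $Q$ gives
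$$\operatorname{Var}(y\cdot F)\le4\sum_jv_j^2/p_j+\operatorname{Var}(v\cdot V).$$

The $V_j$ are product weights in the standardized $Q_\ell$, with coefficients $(2d+1)^{-1/2}$ for $\ell\in\mathcal C_j\cap O$. Restricted to rows in the support of $v$, this coefficient matrix has row norms at most one. By the forest fact, its squared operator norm is at most $(2\sqrt d+1)^2/(2d+1)\le9/2$. Lemma 4 gives $\operatorname{Var}(v\cdot V)\le8\|v\|^2\le4\sum_jv_j^2/p_j$.

Next consider the matrix with entries $1/(d_i\sqrt{p_j})$ for $i\in A$ and $j\in N_i$. Its squared row norms are at most $4\kappa$, and its squared column norms are at most $h_j/p_j\le4\lambda$. The forest fact gives $\sum_jv_j^2/p_j\le16\lambda\|y\|^2$. Therefore
$$\operatorname{Var}(y\cdot F)\le128\lambda\|y\|^2.$$

It remains to control $J_i=W_i-F_i=(T_i-1)F_i$. Conditioning on $Q$ gives $\mathbb EJ_i^2\le\mathbb EF_i^2\le4+16\kappa$. For $i\ne k$, integrate over $Z_i'$ and $Z_k'$. This shows that $\mathbb EJ_iJ_k=0$ unless $i$ and $k$ are adjacent, in which case
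$$0\le\mathbb EJ_iJ_k=\frac{\mathbb EV_iV_k}{d_id_k}\le\frac4{d_id_k}.$$
Bounding row sums gives $\|\operatorname{Cov}(J)\|\le24\kappa$. Thus $\operatorname{Var}(y\cdot W)\le304\lambda\|y\|^2$.

**Calibration.** Let $\Gamma=\operatorname{Cov}(W)$. Its entries vanish beyond distance four. Hence $(\Gamma^r)_{ii}$ is unchanged if $\Gamma$ is restricted to the ball of radius $4r$ around $i$, and so $(\Gamma^r)_{ii}\le(304\lambda)^r$. Lemma 7 supplies valid weights $w^1$ with $\|\operatorname{Cov}(w^1)\|\le C\lambda$. Apply (2.2). ∎

## Appendix C. Proofs for Section 4

### C.1 Proof of Lemma 9

Since $d\ge\kappa$, we may choose $\kappa_0\ge8$ so that $\mu\le1/100$, $\varepsilon\le1/32$ and $de^{-d/12}\le1/100$ whenever $\kappa\ge\kappa_0$.

**Construction.** Finite $\delta$-regular graphs of girth at least $g$ exist for all $\delta$ and $g$ (Erdős and Sachs, 1963). Take disjoint copies of one to obtain a graph $G_0$ on a set $\mathcal P$ of size $m$, a large multiple of $8d$. Add $n_L=\lfloor m/\sigma\rfloor\ge m$ candidates for $L$ and $m/8$ candidates for $H$. Each candidate draws $\delta$ or $d$ neighbors, respectively, independently and uniformly from $\mathcal P$. The total number of draws is at most $md/4$.

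Call a pool vertex *full* if it is drawn more than $3d/4$ times. Delete every candidate that draws a full vertex, repeats a draw, or lies on a cycle of length less than $g$. The remaining graph has girth at least $g$. Its degrees lie in $[\delta,d]$, because $\delta\le d/4$.

**Few candidates are deleted.** If a given draw lands on a full vertex, at least $d/2$ other draws land there. Their expected number is at most $d/4$, so Chernoff's bound makes this probability at most $e^{-d/12}$. A candidate thus draws a full vertex with probability at most $1/100$.

In this paragraph, implied constants depend on $d$ and $g$. A candidate repeats a draw with probability $O(1/m)$. A short cycle through a given candidate consists of $k\ge1$ candidates and $k$ paths in $G_0$, possibly of length zero. There are $O(m^{2k-1})$ such configurations. The $2k$ random edges of each are present with probability $O(m^{-2k})$, so the total probability is $O(1/m)$.

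For large $m$, each candidate is therefore deleted with probability at most $1/50$. By Markov's inequality, at least half of each group survives with probability above $0.9$.

**Uniformity over $S$.** Let $S_i$ count the draws of candidate $i$ that land in $S$. Put $h=\rho\log(e/\rho)\le1/8$. There are at most $e^{hm}$ sets of size $\rho m$. For a fixed $S$, we give three bounds on the candidates that each fail with probability at most $e^{-2hm}$. They then hold for all $S$ with probability tending to one, and together with the preceding paragraph they imply (a)–(c).

(a) A candidate for $H$ misses $S$ with probability at most $e^{-t}$. Let $k=\lceil\varepsilon m\rceil$. Since $em/(8k)\le\kappa^3\le e^{t/2}$, the probability that at least $k$ candidates miss $S$ is at most
$$\Big(\frac{em\,e^{-t}}{8k}\Big)^k\le e^{-t\varepsilon m/2}\le e^{-2\rho m\log(ed)}\le e^{-2hm}.$$

(b) A candidate for $L$ meets $S$ with probability at most $\mu$. At least $n_L/4$ do so with probability at most $(4e\mu)^{n_L/4}\le e^{-m/4}\le e^{-2hm}$. Otherwise, at least $n_L/4\ge m/(8\sigma)$ survivors have $S_i=0$.

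(c) Put $u=\log(1/\rho)/(4\delta)=\log(\delta/\mu)/(4\delta)$. The function $x\mapsto x^{-1}\log(x/\mu)$ decreases on $[1,\infty)$. Hence $e^{u(k-1)^2}\le(k/\mu)^{k/4}$ for $1\le k\le\delta$. For a candidate for $L$, we have $\Pr(S_i=k)\le(e\mu/k)^k$ and $\Pr(S_i=2)\le\mu^2$. Using $e^x-1\le xe^x$,
$$\mathbb Ee^{u(S_i-1)_+^2}-1\le u\mu^2e^u+u\sum_{k\ge3}k^2e^k(\mu/k)^{3k/4}\le Cu\mu^2e^u .$$
By independence and Markov's inequality, with probability at least $1-e^{-2hm}$,
$$\sum_i(S_i-1)_+^2\le Cn_L\mu^2e^u+2hm/u\le Cn_L\mu^2e^u+16\mu m .$$
Now $e^u\le d^{1/(4\delta)}$. If $\delta\ge\log d$, this is at most $e^{1/4}$. Otherwise $\mu\le7\log^2(d)/d$, and $\mu^2e^u\le C/d$. In both cases $\mu^2e^u\le C(\mu^2+1/d)$, which gives (c). ∎

### C.2 Proof of Theorem 10

If $\kappa<\kappa_0$, apply (2.1) to $d$-regular graphs of girth at least $g$. Otherwise take a graph from Lemma 9. It has $m/(4\sigma)\le n\le3m/\sigma$ units.

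**The prior.** Let $\zeta$, $\zeta'$, $(\xi_j)_{j\in\mathcal P}$ and $(\eta_i)_{i\in L\cup H}$ be independent standard normal variables. Define
$$X_i=\zeta+\delta^{-1/2}\sum_{j\in N_i}\xi_j+\eta_i\quad(i\in L),\qquad X_i=\zeta'+\eta_i\quad(i\in H).$$
Set $Y_i(0,1)=\operatorname{sign}X_i$ on $L$, $Y_i(0,0)=-\operatorname{sign}X_i$ on $H$, and all other outcomes to zero. Then
$$n\tau=\sum_{i\in L\cup H}\operatorname{sign}X_i .$$

The assignment and any auxiliary randomization are independent of the prior, so we condition on them. Suppose a linear combination $\Psi$ of the normal variables is uncorrelated with every $X_i$ that enters the data. Then $\Psi$ is independent of the data, so $\mathbb E(\hat\tau\Psi)=0$ for any estimator of finite risk. Cauchy–Schwarz and Gaussian regression give
$$\mathbb E(\hat\tau-\tau)^2\ge\frac{\{\mathbb E(\tau\Psi)\}^2}{\mathbb E\Psi^2},\qquad \mathbb E(\tau\Psi)=\frac{\sqrt{2/\pi}}n\sum_{i\in L\cup H}\frac{\operatorname{Cov}(X_i,\Psi)}{\sqrt{\operatorname{Var}X_i}}.\tag{C.1}$$

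**At most $\rho m$ pool vertices are treated.** Choose a set $S$ of size $\rho m$ containing them. Among the units of $L$, only those with $S_i\ge1$ can enter the data. Take
$$\Psi=\zeta-\sqrt\delta\sum_{j\in S}\xi_j+\sum_{i\in L}(S_i-1)_+\eta_i .$$
It is uncorrelated with $X_i$ for $i\in H$. For $i\in L$,
$$\operatorname{Cov}(X_i,\Psi)=1-S_i+(S_i-1)_+=\mathbf 1\{S_i=0\}.$$
Thus (C.1) applies. Property (b) and $\operatorname{Var}X_i=3$ give $\mathbb E(\tau\Psi)\ge c$. Property (c) gives
$$\mathbb E\Psi^2=1+\mu m+\sum_{i\in L}(S_i-1)_+^2\le Cn(\mu^2+\sigma\mu+1/d).$$

**More than $\rho m$ pool vertices are treated.** Choose a set $S$ of $\rho m$ of them, and let $H'=\{i\in H:S_i=0\}$. Among the units of $H$, only those in $H'$ can enter the data. Take
$$\Psi=\zeta'-\sum_{i\in H'}\eta_i .$$
Its covariance with $X_i$ is one on $H\setminus H'$ and zero elsewhere. By (a), $|H\setminus H'|\ge m/32$, so $\mathbb E(\tau\Psi)\ge cm/n$. Also $\mathbb E\Psi^2\le1+\varepsilon m\le2\varepsilon m$. The conditional risk is therefore at least
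$$\frac{c\,m}{\varepsilon n^2}.\tag{C.2}$$

**Conclusion.** Every assignment falls under one of the two cases, and $m/n\ge\sigma/3$. Since worst-case risk dominates Bayes risk,
$$nR(G)\ge c\min\Big\{\frac1{\mu^2},\ \frac1{\sigma\mu},\ d,\ \sigma\kappa^3,\ \frac{\sigma d}{\log(2d)}\Big\}.$$
Recall that $\mu\asymp\log(2\kappa)/\kappa$ and $\kappa\sqrt\delta=d/\sqrt\delta=\sqrt{\kappa d}$. The first term is of order $\kappa^2/\log^2(2\kappa)$, and the second is at least $c\min\{\sqrt{\kappa d},\kappa^2\}/\log(2\kappa)$. The last three are at least $\sqrt{\kappa d}$, $8\kappa^2$ and $\sqrt{\kappa d}/\log(2d)$, respectively. ∎

### C.3 Proof of Proposition 11

Let $x=\sqrt{d/(42\log d)}$. By Bertrand's postulate there is a prime $q\in[x/2,x]$. Put $\delta=q+1$, so that $\kappa\asymp\sqrt{d\log d}$. The upper bound is Theorem 5.

The incidence graph of the projective plane of order $q$ is $\delta$-regular and has girth six. It has $v=q^2+q+1$ points and $v$ lines. Since $v\le3x^2$ and $t\le7\log d$, we have $\rho v\le1/2$.

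Repeat the construction of Appendix C.1 with $G_0$ a union of $m/v$ copies of this graph. Take $\mathcal P$ to be its set of points, $g=6$, and no candidates for $L$. The deletion argument and the proof of (a) are unchanged, and $2m\le n\le3m$.

Keep the prior on $H$. For each copy, draw an independent sign and use it as $Y_i(0,1)$ for all of its lines. Set the other outcomes to zero.

If more than $\rho m$ points are treated, (C.2) gives risk at least $c/(\varepsilon n)\ge cd/(n\log d)$. Otherwise, at least $m/(2v)$ copies contain no treated point, and their signs are unobserved. The posterior variance of $\tau$ is then at least
$$\frac m{2v}\cdot\frac{v^2}{n^2}\ge\frac{cd}{n\log d}.\qquad∎$$
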